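# A Short Proof of Stable Manifold Embedding from the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yap, Wakin, and Rozell showed that a matrix with the Restricted Isometry Property (RIP) stably embeds a compact manifold once its column signs are randomized. Existing arguments treat short and long chords separately, and they control the short ones through nets in the tangent spaces. We give a proof that needs neither device. Any chord can be lengthened with almost no change of direction, after which its endpoints can be rounded to a finite sample of the manifold. It is therefore enough to embed that sample. The proof uses a single geometric inequality and recovers the full theorem under slightly weaker RIP requirements.**

***Index Terms*—Manifold Embedding, Restricted Isometry Property, Johnson-Lindenstrauss Lemma, Reach**

## I. Introduction

Many families of high-dimensional signals have only a few degrees of freedom, and a low-dimensional manifold is a natural model for such a family. A linear measurement operator that nearly preserves all distances on the manifold lets one store and process the signals in compressed form. Baraniuk and Wakin [1] proved that random orthoprojectors have this property.

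Structured operators are often cheaper to apply, and for many of them the available guarantee is the Restricted Isometry Property (RIP), which concerns sparse vectors. Krahmer and Ward [2] showed that an RIP matrix with random column signs preserves the distances in a finite set. Yap, Wakin, and Rozell [3] extended this conclusion to manifolds.

The difficulty in that extension comes from short chords. Rounding the endpoints of a long chord to a fine sample hardly changes its direction, but rounding a short chord can destroy its direction entirely. The usual remedy is a second argument, carried out in the tangent spaces.

In this paper we remove the need for the second argument by lengthening every chord before rounding it. The model case is a circle of radius $\tau$. By the inscribed angle theorem, sliding one endpoint of a chord along an arc of length $r$ turns the chord by $r/(2\tau)$, however short the chord was. A brief computation gives an estimate of the same size on any manifold with condition number $1/\tau$.

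Section II fixes notation and reviews earlier proofs. Section III states the theorem, Section IV proves it, and Section V discusses the scope of the method.

## II. Background

### A. RIP and Stable Embeddings

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.

**Definition II.1.** *A matrix $\Phi\in\mathbb{R}^{M\times N}$ satisfies* RIP-$(S,\delta)$ *if $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ whenever $x$ has at most $S$ nonzero entries.*

**Definition II.2.** *A matrix $\Psi$ is a* stable embedding *of $X\subset\mathbb{R}^N$ with* conditioning *$\epsilon$ if $\big|\|\Psi u\|-1\big|\le\epsilon$ for every $u$ in the set of chord directions*

$$U(X)=\left\{\frac{y-x}{\|y-x\|}\ :\ x,y\in X,\ x\ne y\right\}.$$

### B. Manifold Characteristics

Let $\mathcal{M}$ be a smooth compact submanifold of $\mathbb{R}^N$ of dimension $K\ge1$. Manifolds have no boundary here. This is the setting of [3] and of the geometric results of [4] on which it rests; boundaries were treated later in [5]. We write $P_z$ for the orthogonal projection onto the tangent space $\mathrm{Tan}_z$, and $P_z^\perp=I-P_z$.

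The *condition number* of $\mathcal{M}$ is $1/\tau$, where $\tau$ is the largest number such that the open normal bundle of every radius less than $\tau$ is embedded in $\mathbb{R}^N$ [4]. We use it only through Federer's inequality [6, Theorem 4.18]:

$$\|P_z^\perp(x-z)\|\le\frac{\|x-z\|^2}{2\tau}\qquad\text{for all }x,z\in\mathcal{M}.\tag{1}$$

The Appendix recalls its short derivation from the definition.

**Definition II.3.** *The* geodesic covering number *$G(T)$ is the least size of a set $A\subset\mathcal{M}$ such that each point of $\mathcal{M}$ is within geodesic distance $T$ of $A$. If $\mathcal{M}$ has volume $V$, it has* geodesic covering regularity *$R$ when*

$$G(T)\le\left(\frac{RV^{1/K}\sqrt K}{T}\right)^{K}.\tag{2}$$

Following the convention of [1], [3], inequality (2) is assumed at the small resolutions in use.

### C. Related Work

The proof in [3] adapts three lemmas and a parameter computation from [1], and the journal version [7] follows the same plan in detail. The plan has four parts:

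1. Divide the chords into long and short ones, and round the long ones to a sample.
2. Compare each short chord with a tangent vector at one of its endpoints.
3. Move that vector to a sample point, using a bound on how fast tangent spaces turn.
4. Round the result to a net built in the tangent space at the sample point.

Clarkson [8], Eftekhari and Wakin [9], Dirksen [10], and Iwen, Schmidt, and Tavakoli [5] obtain sharper embedding bounds by combining coverings of this type with chaining. The recent covering of Dutta and Dutta [11, Lemma 27] also passes through tangent spaces at net points. Oymak, Recht, and Soltanolkotabi [12] embed arbitrary sets under a multiresolution RIP. To apply their result to a manifold one needs the Gaussian width of $U(\mathcal{M})$, which [5] estimates by the plan above.

Our proof replaces all four parts with Lemma IV.1. It has no case distinction, no comparison between tangent spaces, no tangent nets, and no upper bound on geodesic distance in terms of Euclidean distance.

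The tools behind the lemma are classical. Flowing along the gradient of a squared distance is a standard device of Morse theory. Our lengthening estimate is a chord analogue of the known fact that tangent spaces stay close to a manifold near the point of contact; see, for example, [13, Lemma 2.4]. To our knowledge, its use to eliminate the short-chord analysis is new. The concluding perturbation step is the usual one, with a bound of order $\sqrt N$ on the operator norm as in [3].

Our only probabilistic input is the finite-set theorem that [3] also takes as given. A *diagonal Rademacher matrix* is a diagonal matrix whose diagonal entries are independent uniform signs.

**Theorem II.1** (Krahmer and Ward [2, Theorem 3.1])**.** *Let $E\subset\mathbb{R}^N$ be finite and let $\epsilon',\rho\in(0,1)$. Let $\Phi$ satisfy RIP-$(S,\epsilon'/4)$ with $S\ge40\log(4|E|/\rho)$, and let $D$ be a diagonal Rademacher matrix. With probability greater than $1-\rho$,*

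$$\big|\|\Phi Dx\|^2-\|x\|^2\big|\le\epsilon'\|x\|^2\qquad\text{for all }x\in E.$$

Since $|t-1|\le|t^2-1|$ for $t\ge0$, this conclusion implies $\big|\|\Phi Dx\|-\|x\|\big|\le\epsilon'\|x\|$ on $E$.

## III. Main Result

**Theorem III.1.** *Let $\mathcal{M}\subset\mathbb{R}^N$ be a compact $K$-dimensional submanifold with condition number $1/\tau$. Given $\epsilon,\rho\in(0,1)$, put $T=\tau\epsilon^2/(144N)$. Let $\Phi\in\mathbb{R}^{M\times N}$ satisfy RIP-$(S,\epsilon/8)$ with*

$$S\ge40\log\left(\frac{4\,G(T)^2}{\rho}\right),\tag{3}$$

*and let $D$ be a diagonal Rademacher matrix. With probability greater than $1-\rho$, the matrix $\Phi D$ is a stable embedding of $\mathcal{M}$ with conditioning $\epsilon$.*

*In particular, if $\mathcal{M}$ has volume $V$ and geodesic covering regularity $R$, it suffices that*

$$S\ge80K\log\left(\frac{RV^{1/K}\sqrt K}{\tau}\cdot\frac{144N}{\epsilon^2}\right)+40\log\left(\frac4\rho\right).\tag{4}$$

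This contains Theorem III.1 of [3], which reaches the same conclusion from RIP-$(S,\epsilon/64)$ with $S$ of order $K\log\frac{RVN}{\tau\epsilon}+\log\frac1\rho$. That order abbreviates the explicit requirement in equations (6) and (7) of [3].[^1] The explicit requirement is (4) with $144N/\epsilon^2$ replaced by $CN^{3/2}/\epsilon^3$, where $C>10^6$. Our hypotheses on both the RIP order and the RIP conditioning are thus weaker for all parameter values.

[^1]: The abbreviation in [3] writes $V$ for $V^{1/K}$. This is harmless for $V\ge1$, but in general one must keep $V^{1/K}/\tau$, which is invariant under rescaling of $\mathcal{M}$. Also, [3] invokes (2) at the finer resolution $C_1\tau\epsilon^2/N$ with $C_1\le1/308$. If (2) is granted only there, monotonicity of $G$ gives (4) with $1/C_1$ in place of $144$. The comparison still holds, because $C>1/C_1$.

The applications in [3] to subgaussian, partial circulant, and deterministic matrices therefore carry over. Since the geometric part of the proof does not involve the RIP, it also applies to any random operator that concentrates on individual vectors.

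**Corollary III.1** (Concentrated random matrices)**.** *Let $\mathcal{M}$, $\epsilon$, and $T$ be as above. Let $\Psi$ be a random $M\times N$ matrix with $\mathbb{P}\{|\|\Psi u\|-1|>\epsilon/2\}\le p$ for each unit vector $u$. Then $\Psi$ is a stable embedding of $\mathcal{M}$ with conditioning $\epsilon$ with probability at least $1-(G(T)^2+N)p$.*

This follows from Lemma IV.2 below and a union bound over the chord directions of the sample and the $N$ coordinate vectors.

## IV. Proof of Main Result

Fix a set $A\subset\mathcal{M}$ of size $G(T)$ as in Definition II.3. A chord is no longer than any path joining its endpoints, so every point of $\mathcal{M}$ is within Euclidean distance $T$ of $A$. We first show that the chords of $A$ approximate all chord directions of $\mathcal{M}$, and then we embed $A$.

### A. Covering Set

**Lemma IV.1.** *For every $u\in U(\mathcal{M})$ there are $a,b\in A$ and $t>0$ such that*

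$$\left\|u-\frac{b-a}{t}\right\|\le2\sqrt{T/\tau}.$$

*Proof:* Write $u=(y-x)/\ell$ with $x,y\in\mathcal{M}$ and $\ell=\|y-x\|$. We keep $x$ fixed and slide the other endpoint away from it. The vector field $z\mapsto P_z(z-x)$ is smooth and tangent to the compact manifold $\mathcal{M}$, so its flow exists for all time. For $s\ge\ell$, let $z(s)\in\mathcal{M}$ be the point reached from $y$ at time $\log(s/\ell)$, and put

$$w(s)=\frac{z(s)-x}{s}.$$

Then $w(\ell)=u$ and $z'=P_zw$, so

$$w'=\frac{z'-w}{s}=-\frac{P_z^\perp w}{s}.$$

In particular $\langle w',w\rangle\le0$, and hence $\|w\|\le1$. Inequality (1) now gives

$$\|w'\|=\frac{\|P_z^\perp(z-x)\|}{s^2}\le\frac{\|w\|^2}{2\tau}\le\frac1{2\tau}.$$

Thus $\|u-w(\ell+r)\|\le r/(2\tau)$ for every $r>0$.

Set $t=\ell+r$, and choose $a,b\in A$ within distance $T$ of $x$ and $z(t)$, respectively. Since $t\ge r$,

$$\left\|u-\frac{b-a}{t}\right\|\le\|u-w(t)\|+\frac{2T}{t}\le\frac r{2\tau}+\frac{2T}{r}.$$

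The choice $r=2\sqrt{T\tau}$ proves the lemma. ∎

### B. Embedding Guarantee

**Lemma IV.2.** *Let $0<\epsilon<1$ and $T=\tau\epsilon^2/(144N)$. Let $\Psi\in\mathbb{R}^{M\times N}$ have columns of norm at most $3/2$. If $\Psi$ is a stable embedding of $A$ with conditioning $\epsilon/2$, then it is a stable embedding of $\mathcal{M}$ with conditioning $\epsilon$.*

*Proof:* Put $\eta=2\sqrt{T/\tau}=\epsilon/(6\sqrt N)$. Given $u\in U(\mathcal{M})$, Lemma IV.1 supplies $v=(b-a)/t$ with $a,b\in A$ and $\|u-v\|\le\eta$. By hypothesis and homogeneity, $\big|\|\Psi v\|-\|v\|\big|\le\frac\epsilon2\|v\|$. The operator norm of $\Psi$ is at most its Frobenius norm, which is at most $\frac32\sqrt N$. Therefore

$$
\begin{aligned}
\big|\|\Psi u\|-1\big|
&\le\|\Psi(u-v)\|+\big|\|\Psi v\|-\|v\|\big|+\big|\|v\|-1\big|\\
&\le\tfrac32\sqrt N\,\eta+\tfrac\epsilon2(1+\eta)+\eta\\
&\le\tfrac\epsilon2+3\sqrt N\,\eta=\epsilon.\qquad∎
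\end{aligned}
$$

*Proof of Theorem III.1:* Apply Theorem II.1 with $\epsilon'=\epsilon/2$ to the set $E=\{b-a:a,b\in A\}$, which has at most $G(T)^2$ elements. By (3), with probability greater than $1-\rho$, the matrix $\Phi D$ is a stable embedding of $A$ with conditioning $\epsilon/2$.

Since $S\ge1$, the RIP applies to the coordinate vectors, so every column of $\Phi D$ has norm at most $\sqrt{1+\epsilon/8}<3/2$. Lemma IV.2 with $\Psi=\Phi D$ gives the conclusion. Finally, (2) shows that (4) implies (3). ∎

## V. Conclusions and Future Work

A matrix with bounded columns that stably embeds a sufficiently fine sample of a compact manifold stably embeds the whole manifold. This deterministic fact follows from Federer's inequality and one differential equation, and it reduces the theorem of Yap, Wakin, and Rozell to a single application of the finite-set theorem.

The argument shares two limitations with [3]. First, the RIP order contains a factor $\log N$. It enters only through the operator norm in Lemma IV.2. Lemma IV.1 holds at every resolution and does not involve $N$, so it may also shorten the chaining proofs that remove this factor. Second, the flow needs room to continue, so manifolds with boundary are not covered. It would be interesting to know whether a flow constrained at the boundary gives an equally short route to the results of [5].

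## Appendix: Proof of Inequality (1)

The following argument is standard. By the definition of $\tau$, the map $(q,v)\mapsto q+v$ is injective on pairs with $q\in\mathcal{M}$, $v\perp\mathrm{Tan}_q$, and $\|v\|<\tau$.

Fix a unit vector $n\perp\mathrm{Tan}_z$ and $0<t<\tau$, and let $q$ be a point of $\mathcal{M}$ nearest to $p=z+tn$. Then $p-q\perp\mathrm{Tan}_q$ and $\|p-q\|\le t$, so injectivity forces $q=z$. Every $x\in\mathcal{M}$ therefore satisfies $\|x-z-tn\|^2\ge t^2$, that is,

$$\langle x-z,n\rangle\le\frac{\|x-z\|^2}{2t}.$$

Letting $t\uparrow\tau$ and maximizing over $n$ gives (1). ∎
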